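# A short proof of correctness for a cutting plane algorithm for bilinear fractional problems

Claude

*Autonomous unpublished manuscript*

**Abstract** : Malivert's algorithm minimizes a ratio of bilinear functions, with positive denominator, over a product of two polytopes. It produces local minima with decreasing values, located at vertices, and if it stops the last one is a global minimum. We derive these facts from a single property: a point that improves the current value satisfies every cut strictly. This property follows from the optimality test of the simplex method. No quasi-concavity is used, and degenerate vertices and infinite step lengths need no separate treatment.

## 1 Introduction

Cuts built by extending the edges at a vertex go back to Tuy [8] (1964) and Balas [2] (1971). Konno [5] (1976) combined them with alternating minimization to treat bilinear programs. Sherali & Shetty [7] (1980) obtained a finite method by adding disjunctive cuts, and Alarie, Audet, Jaumard & Savard [1] (2001) used concavity cuts within branch and bound. In 1998 Malivert [6] carried Konno's scheme over to bilinear fractional objectives.

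The main result of [6] is the correctness of that method on bounded polyhedra, with a positive denominator. It is spread over Theorem 3.1, Propositions 4.1–4.8 and the comments on Algorithm 4. Each iteration is finite and ends with a local minimum at a couple of original vertices, and this minimum is global if the search domain becomes empty. The "minimizing sequence" in the abstract of [6] is, as its Section 4 explains, a sequence of local minima with decreasing values. Neither that section nor this note asserts that the method always stops, or that an infinite run reaches the global value.

The shortest earlier argument known to us is that of Tuy and Konno, which [6] follows. It shows that a marginal function is concave (quasi-concave in [6]), encloses the discarded region in a convex hull, and bounds the function on that hull. Infinite step lengths add recession directions to this description, as in [3, §2.1]. In [6], local optimality is then a separate matter: it is proved on the reduced domain and transferred to the original one.

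Here one inequality between affine functions replaces the marginal function and the convex hull. It shows that improving points satisfy all cuts *strictly*, and the three conclusions follow at once.

- No cut is active at an improving vertex, so that vertex is an original one.
- A point that has been cut off has no improving point nearby, so it is a local minimum if it attains the current value.
- If nothing satisfies the cuts strictly, the current value is optimal.

The algorithm and its cuts are those of [5, 6], and the linearization $\phi-v\psi$ is Dinkelbach's [4]. Our inequality is a dual form of the classical validity argument, in the spirit of the polar cuts used in [7]. The count in Section 3 is that of [6], with its two cases merged. Our contribution is the shorter deduction in Section 4.

Section 2 fixes the assumptions and quotes the one fact about polytopes on which the proof rests. Section 3 treats alternating minimization, and Section 4 proves the main theorem. Section 5 illustrates the inequality on the example of [6].

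## 2 The model

Let $P_1\subset\mathbb R^{n_1}$ and $P_2\subset\mathbb R^{n_2}$ be nonempty polytopes, that is, bounded polyhedra. Let $\phi(x,y)$ and $\psi(x,y)$ be affine in each variable separately, with $\psi>0$ on $P_1\times P_2$. The problem is

$$(\mathcal P)\qquad \min\ F(x,y)=\frac{\phi(x,y)}{\psi(x,y)},\qquad x\in P_1,\ y\in P_2 .$$

Boundedness is the hypothesis of [6, Theorem 3.1], and it cannot be dropped (Remark 4.3). A *vertex couple* of a product of two polytopes consists of a vertex of each factor.

For $v\in\mathbb R$ put $G_v=\phi-v\psi$. This function is affine in each variable on the whole space, and on $P_1\times P_2$ it has the sign of $F-v$.

**Proposition 2.1** *Some vertex couple of $P_1\times P_2$ solves $(\mathcal P)$.*

**Proof** : Let $v$ be the least value of $F$ on vertex couples. Then $G_v\ge0$ on these couples. Taking convex combinations, first in $x$ and then in $y$, gives $G_v\geq0$ on $P_1\times P_2$. ∎

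If $u$ is a vertex of a polytope $Q$, then $Q\subset u+\operatorname{cone}\{u'-u : u'\text{ a vertex adjacent to }u\}$ [9, Lemma 3.6]. We use this in the form of the simplex optimality test, which holds whether or not $u$ is degenerate:

> **(E)** An affine function that vanishes at a vertex of a polytope, and is nonnegative at the adjacent vertices, is nonnegative on the polytope.

The following procedure minimizes $F(\cdot,y)$ on a polytope $X\subset P_1$, for fixed $y\in P_2$.

**Algorithm 1**

Start at a vertex of $X$. While some adjacent vertex has a smaller value of $F(\cdot,y)$, move to such a vertex.

No vertex is visited twice, so the walk ends at a vertex $u$, with value $w$ say. By (E) applied to $G_w(\cdot,y)$, this vertex is optimal. The pivoting method of [6], with its tie breaking rule, carries out such a walk, because $\nabla_xF(u,y)=\nabla_xG_w(u,y)/\psi(u,y)$ whenever $w=F(u,y)$. The roles of $x$ and $y$ can be exchanged.

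## 3 Stationary couples

Let $X\subset P_1$ and $Y\subset P_2$ be nonempty polytopes. A couple $(\bar x,\bar y)\in X\times Y$ is *stationary* if $\bar x$ minimizes $F(\cdot,\bar y)$ on $X$ and $\bar y$ minimizes $F(\bar x,\cdot)$ on $Y$.

**Algorithm 2**

From a vertex couple $z_0$ of $X\times Y$, form $z_1,z_2,\dots$ by applying Algorithm 1 to $x$ and to $y$ in turn. Return $z_j$ for the first $j\ge1$ such that $F(z_{j+1})=F(z_j)$.

**Theorem 3.1** *For nonempty polytopes $X\subset P_1$ and $Y\subset P_2$, Algorithm 2 stops. It returns a stationary vertex couple of value at most $F(z_0)$.*

**Proof** : The values $F(z_j)$ are nonincreasing and lie in a finite set, so the stopping test is met. The returned couple $z_j$ is optimal in the variable just updated. The equality $F(z_{j+1})=F(z_j)$ says that it is optimal in the other variable too. ∎

## 4 Cutting planes

The method keeps two polytopes $X\subset P_1$ and $Y\subset P_2$, a best known couple called the *record*, and the value $v$ of the record. We write Algorithms 3 and 4 of [6] as one loop, with each edge scaled to have length 1.

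**Algorithm 3**

**Step 0** : Put $X=P_1$, $Y=P_2$, $v=+\infty$, and choose a vertex couple $z$.

**Step 1** : Run Algorithm 2 on $X\times Y$ from $z$, and call the result $(\bar x,\bar y)$. If $F(\bar x,\bar y)<v$, make this couple the record and put $v=F(\bar x,\bar y)$.

**Step 2** : For each vertex $x'$ of $X$ adjacent to $\bar x$, put

$$\theta(x')=\sup\{t\ge0\ :\ G_v(\bar x+t(x'-\bar x),y)\ge0\ \text{ for all }y\in Y\}.\tag{4.1}$$

If $\theta(x')<1$ for some $x'$, take a vertex $y'$ minimizing $F(x',\cdot)$ on $Y$, put $z=(x',y')$ and return to Step 1. Otherwise make the same test with the two variables exchanged. If neither test causes a return, go to Step 3.

**Step 3** : With the convention $1/\infty=0$, choose an affine function $h$ such that

$$h(\bar x)=1,\qquad h(x')\le1-\frac1{\theta(x')}\quad\text{for all }x'\text{ adjacent to }\bar x.\tag{4.2}$$

Choose $k$ likewise at $\bar y$. Then add the cut $h(x)\le0$ to $X$ and the cut $k(y)\le0$ to $Y$.

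**Step 4** : If $X$ or $Y$ is empty, stop. Otherwise choose a vertex couple $z$ of $X\times Y$ and go to Step 1.

A function satisfying (4.2) exists, since each $\theta(x')\ge1$ and a vertex can be strictly separated from its neighbours. Condition (4.2) includes every cut of [6], degenerate or not. Indeed, such a cut has the form $\ell(x)\ge\ell_0$ with $\ell$ affine. It is violated at $\bar x$ and satisfied at the points $\bar x+\theta(x')(x'-\bar x)$, so $h=(\ell_0-\ell)/(\ell_0-\ell(\bar x))$ satisfies (4.2).

After Step 1, stationarity gives $F(\bar x,y)\ge F(\bar x,\bar y)\ge v$ for $y\in Y$. Hence

$$G_v(\bar x,y)\ge0\qquad\text{for all }y\in Y.\tag{4.3}$$

In particular, the set in (4.1) contains $t=0$.

**Proposition 4.1** *In Step 3, before the cuts are added,*

$$G_v(x,y)\ \ge\ h(x)\,G_v(\bar x,y)\qquad\text{for all }(x,y)\in X\times Y.\tag{4.4}$$

**Proof** : Fix $y\in Y$ and write $g=G_v(\cdot,y)$. If $x'$ is adjacent to $\bar x$ and $t>0$ belongs to the set in (4.1), then

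$$0\le\tfrac1t\,g(\bar x+t(x'-\bar x))=g(x')-\left(1-\tfrac1t\right)g(\bar x).$$

Let $t$ tend to $\theta(x')$ within that set. By (4.2) and (4.3) we get $g(x')\ge h(x')g(\bar x)$. The affine function $g-g(\bar x)h$ therefore vanishes at $\bar x$ and is nonnegative at the adjacent vertices. Now apply (E). ∎

**Theorem 4.2** *Let $P_1,P_2$ be nonempty polytopes and let $\psi>0$ on $P_1\times P_2$. Every run of Algorithm 3 has the following properties.*

1. *The records are vertex couples of $P_1\times P_2$, with strictly decreasing values.*
2. *From any visit to Step 1, Step 3 is reached after finitely many steps.*
3. *Whenever Step 3 is reached, the record is a local minimum of $(\mathcal P)$. So is $(\bar x,\bar y)$ if $F(\bar x,\bar y)=v$.*
4. *If, after Step 3, no point of $X$ has $h(x)<0$ or no point of $Y$ has $k(y)<0$, the record is a global minimum of $(\mathcal P)$. This holds in particular when the algorithm stops.*

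**Proof** : Call $(x,y)\in P_1\times P_2$ *improving* if $F(x,y)<v$. We claim that throughout the run

$$\textit{every improving couple satisfies strictly all the cuts made so far.}\tag{4.5}$$

This is vacuous at the start, and it remains true when $v$ decreases. On entering Step 3, an improving couple $(x,y)$ lies in $X\times Y$ by (4.5), so (4.4) gives

$$0>G_v(x,y)\ge h(x)\,G_v(\bar x,y).$$

By (4.3) this forces $h(x)<0$. Symmetrically $k(y)<0$, and the claim is proved.

1. A new record is improving for the previous value of $v$. By (4.5), the polytopes $X\times Y$ and $P_1\times P_2$ coincide near it. It is a vertex of the first, hence of the second.

2. If $\theta(x')<1$, then $t=1$ is not in the set (4.1), so $F(x',y)<v$ for some $y\in Y$. The test in the other variable is symmetric. Each return from Step 2 to Step 1 thus produces a new record. There are finitely many records by part 1, and each Step 1 is finite by Theorem 3.1.

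3. By (4.5), the open set $\{(x,y):h(x)>0\}$ contains no improving couple. It contains $(\bar x,\bar y)$, which is therefore a local minimum if its value is $v$. This covers the records too: a new record is either replaced at once, through a return from Step 2, or it arrives at Step 3 as $(\bar x,\bar y)$.

4. By (4.5) there is no improving couple. ∎

The proof also applies to the variant of [6] in which only $X$ is cut: omit every mention of $k$.

**Remark 4.3** Two points in the setting of [6] need care.

(a) *Boundedness is necessary.* Take $P_1=P_2=[0,\infty)$ and $F=-xy/(1+xy)$. The infimum $-1$ is not attained, so finiteness of the value, assumed in [6, Proposition 2.1], does not suffice. The only vertex couple, $(0,0)$, is stationary and has no adjacent vertices, yet it is not a local minimum.

(b) *The step length must be defined with $G_v$.* In [6] it is first written with the condition $F\ge v$. The denominator is then cleared to obtain the linear program $(\mathcal D_\ell)$ that the algorithm solves. Formula (4.1) is this cleared form, up to the scaling of the edge. The two forms can differ, because $\psi$ may change sign outside $P_1\times P_2$, and the first form then gives invalid cuts. For example, take $P_1=P_2=[0,1]$ and $F=-xy/((2-x)(2-y))$. At the stationary couple $(0,0)$, with $v=0$, the condition $F\ge v$ accepts every step $t>2$ in either variable. It would discard the whole square, although $F(1,1)=-1$.

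## 5 An example

The problem in [6, Section 5] has

$$\phi=(x_1-2x_2)(1-y_1+y_2)-10y_1,\qquad \psi=(x_1-x_2)(y_1+y_2)+70 .$$

The vertices of $P_1$ are $(0,0)$, $(5,0)$, $(9/2,1)$, $(3,2)$ and $(0,3)$. Those of $P_2$ head the columns of the table below. We cut only $X$.

Starting from the origin, Algorithm 2 returns $\bar x=(0,3)$ and $\bar y=(2,4)$, with $v=-19/26$. Step 2 causes no return. The values of $26\,G_v$ at $\bar x$ and at its two neighbours are as follows.

| $x\ \backslash\ y$ | $(0,0)$ | $(5,0)$ | $(4,2)$ | $(2,4)$ | $(0,5)$ |
|---|---|---|---|---|---|
| $(0,3)$ | 1174 | 369 | 104 | 0 | 109 |
| $(0,0)$ | 1330 | 30 | 290 | 810 | 1330 |
| $(3,2)$ | 1304 | 229 | 430 | 846 | 1269 |

The step lengths are $369/339$ and $369/140$, and equality in (4.2) gives

$$h(x)=\frac{30-9x_1+113x_2}{369}.$$

At the two neighbours, (4.4) says that the second and third rows are at least $30/369$ and $229/369$ times the first row, respectively.

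The cut leaves a triangle with one vertex at $(5,0)$. Restarting from $x=y=(5,0)$, which is stationary, we get a new record of value $-14/19$. The other two vertices of the triangle lie on $h=0$. By (4.4) for the first cut, they satisfy $F\ge-19/26>-14/19$ for every $y\in P_2$. Both new step lengths therefore exceed 1, and the next cut, taken with equality in (4.2), removes the whole triangle. By Theorem 4.2, the global minimum value is $-14/19$.

## REFERENCES

[1] Alarie S., Audet C., Jaumard B. and Savard G., Concavity cuts for disjoint bilinear programming, Math. Programming 90, 2001, 373–398.

[2] Balas E., Intersection cuts – a new type of cutting planes for integer programming, Operations Research 19, 1971, 19–39.

[3] Bienstock D., Chen C. and Muñoz G., Outer-product-free sets for polynomial optimization and oracle-based cuts, arXiv:1610.04604, 2016.

[4] Dinkelbach W., On nonlinear fractional programming, Management Science 13, 1967, 492–498.

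[5] Konno H., A cutting plane algorithm for solving bilinear programs, Math. Programming 11, 1976, 14–27.

[6] Malivert C., An algorithm for bilinear fractional problems, Rapport de recherche 1998-03, LACO, Université de Limoges, 1998.

[7] Sherali H.D. and Shetty C.M., A finitely convergent algorithm for bilinear programming problems using polar cuts and disjunctive face cuts, Math. Programming 19, 1980, 14–31.

[8] Tuy H., Concave programming under linear constraints, Soviet Mathematics Doklady 5, 1964, 1437–1440.

[9] Ziegler G.M., Lectures on Polytopes, Graduate Texts in Mathematics 152, Springer, 1995.
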